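# ON THE WORST-CASE SIZE OF BRANCH-AND-BOUND TREES FOR MILLER-TUCKER-ZEMLIN FORMULATIONS OF THE ASYMMETRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

This paper studies how many nodes branch-and-bound needs in the worst case for the $n$-city Asymmetric Traveling Salesman Problem (ATSP), when it branches on individual arc variables and the best tree is chosen for each instance. We show that every instance has a tree with $(\ln n)^{O(n)}$ nodes, provided that the relaxation contains the assignment constraints and excludes points with disconnected support. This covers the Dantzig-Fulkerson-Johnson formulation and the compact formulation of Sherali and Driscoll. For the latter, the bound is tight up to the constant in the exponent. In contrast, the worst case is $(n!)^{1+o(1)}$ for the Miller-Tucker-Zemlin formulation and $(n!)^{1/2+o(1)}$ for its lifting by Desrochers and Laporte. The results are asymptotic, and concern the size of the tree rather than the time needed to select the branching variables.

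---

In the Asymmetric Traveling Salesman Problem (ATSP), we are given cities $N=\{1,\dots,n\}$ and real costs $c_{ij}$, $i\ne j$, and we seek a Hamiltonian circuit, or *tour*, of least cost $z^*$. The standard formulations minimize $c\cdot x$ over a subset of the assignment polytope
$$X_{\rm ASSN}=\Big\{x\ge0:\ \sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=1\ \ \forall i\in N\Big\},$$
whose vertices are the *cycle covers* of $N$. We consider three formulations that eliminate subtours by means of continuous rank variables $u_j$. In each, $x\in X_{\rm ASSN}$ is binary, and $i,j$ range over distinct cities other than the base city 1.

**ATSP-MTZ** (Miller, Tucker, and Zemlin 1960):
$$u_j\ge u_i+1-(n-1)(1-x_{ij}),\qquad 1\le u_j\le n-1.\tag{1}$$

**ATSP-DL** (Desrochers and Laporte 1991):
$$s_{ij}(x,u)\equiv u_j-u_i+(n-2)-(n-1)x_{ij}-(n-3)x_{ji}\ge0,\tag{2}$$
$$2-x_{1j}+(n-3)x_{j1}\le u_j\le n-2-(n-3)x_{1j}+x_{j1}.\tag{3}$$

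**ATSP-SD** (Sherali and Driscoll 2002): constraints (3), together with
$$\sum_j y_{ij}+(n-1)x_{i1}=u_i,\qquad \sum_i y_{ij}+1=u_j,\tag{4}$$
$$x_{ij}\le y_{ij}\le(n-2)x_{ij},\tag{5}$$
$$u_j+(n-2)x_{ij}-(n-1)(1-x_{ji})\le y_{ij}+y_{ji}\le u_j-(1-x_{ji}).\tag{6}$$

Sherali and Driscoll derived their formulation by the Reformulation-Linearization Technique, with the aim of reducing the number of branch-and-bound nodes. They proved that it dominates ATSP-DL and observed substantial reductions on test problems. We ask how much enumeration each formulation requires in the worst case.

A *tree* is a binary tree in which each internal node branches on one arc variable, fixing it at zero in one child and at one in the other. No variable is branched on twice along a path. A tree *solves* an instance for a formulation $F$ if, at every leaf, the linear programming (LP) relaxation of $F$ is infeasible or has value at least $z^*$. Thus an optimal incumbent is granted at the outset, and no cuts are added. Let $T_F(n)$ be the maximum, over all cost vectors, of the number of nodes in a smallest solving tree.

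Branch-and-bound for the ATSP goes back at least to Little et al. (1963). Complete enumeration gives trees of size $n^{O(1)}n!$, and we know of no earlier worst-case bound of the form $(n!)^{1-\Omega(1)}$, even for the formulation of Dantzig, Fulkerson, and Johnson (DFJ) (1954). Dynamic programming, by comparison, takes $O(n^22^n)$ steps (Bellman 1962, Held and Karp 1962). Dey et al. (2021) prove a lower bound of $2^{n/16-2}$ for the symmetric subtour relaxation, allowing general disjunctions. Bell and Frieze (2023) solve random asymmetric instances in quasi-polynomial time with high probability. Shah et al. (2024) show that under a fixed branching rule, tightening a relaxation can enlarge the tree.

**Theorem 1.** *As $n\to\infty$,*

(a) $(n-3)!\le T_{\rm MTZ}(n)\le 2n^2\,n!$;

(b) $T_{\rm DL}(n)=(n!)^{1/2+o(1)}$;

(c) $(\ln n)^{(1-o(1))n}\le T_{\rm SD}(n)\le(\ln n)^{115n}$.

*The lower bounds hold for symmetric costs with values in $\{1,2\}$.*

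The main contribution is the upper bound in (c), which uses very little about the formulation. Call a nonempty proper subset $S$ of $N$ *closed* at a node if every $x\in X_{\rm ASSN}$ that satisfies the node's fixings vanishes on all arcs leaving $S$.

**Theorem 2.** *For sufficiently large $n$ and every cost vector, there is a tree with at most $(\ln n)^{115n}$ nodes such that, at each leaf, either the assignment relaxation is infeasible or has value at least $z^*$, or some set is closed.*

The same upper bound therefore holds for the DFJ formulation, and for the assignment bound supplemented by a connectivity test.

The idea is to examine the convex hull of the cycle covers that cost less than $z^*$. Subject to some connectivity conditions, a point with small entries and good expansion can be rounded to a tour at no extra cost, so this hull contains no such point. Duality then supplies a list of arcs and cuts on which branching is economical for all of these covers at once.

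Section 1 constructs low-cost Hamiltonian circuits in expanding matrices, and §2 derives the rounding result. Section 3 presents the branching strategy and proves the upper bounds. Section 4 proves the lower bounds, and §5 lists open questions. Throughout, $n$ is sufficiently large, $\lambda=\ln n$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\Theta_m$ for the $m\times m$ matrix with all entries $1/m$, and $X(A,A')$ for the sum of the entries of $X$ in $A\times A'$.

## 1. LOW-COST HAMILTONIAN CIRCUITS IN EXPANDING MATRICES

The closest result to this section is the theorem of Bradač and Janzer (2026) on the Hamiltonicity of undirected regular sublinear expanders. We need a directed version that also controls cost. Our switch is a directed form of the comparison gadget of Hyde et al. (2023). Covering the remaining vertices by matchings between random layers follows that paper and Letzter et al. (2025).

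In this section, $|V|=m\le n$, $w\ge0$ is a cost function on $V\times V$, and $X$ is a doubly stochastic matrix on $V$ with
$$X_{ij}\le\rho\equiv\lambda^{-70},\qquad\|X-\Theta_m\|\le1-\kappa,\quad\kappa\equiv\lambda^{-10}.\tag{7}$$
In particular, $m\ge\lambda^{70}$. All arcs are taken from the support of $X$. A set $U\subseteq V$ is *$\delta$-sparse* if $X(v,U)\le\delta$ and $X(U,v)\le\delta$ for all $v\in V$. Such a set has at most $\delta m$ elements.

Let $\ell$ be the least even integer with $\ell\ge\lambda^{13}$. Any nonempty product $P$ of factors $X$ and $X^T$ is doubly stochastic, has entries at most $\rho$, and satisfies $P(v,U),P(U,v)\le\delta$ when $U$ is $\delta$-sparse. If $P$ has at least $\ell/3$ factors, then $\|P-\Theta_m\|\le e^{-\kappa\ell/3}$, so
$$\frac1{2m}\le P(v,v')\le\frac3{2m}\qquad\forall v,v'.\tag{8}$$

We shall use the following tail bound. Suppose that $Z_1,Z_2,\dots\in[0,L]$ are revealed in turn, and that their conditional means are bounded by constants summing to at most $\mu$. Since $e^z\le1+2z$ on $[0,1]$,
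$$\Pr\Big[\sum Z_j\ge s\Big]\le e^{(2\mu-s)/L}.\tag{9}$$

A *path request* asks for a directed path from $a$ to $b$ of a prescribed length, $\ell$ or $\ell+1$. A *cycle request* asks for a cycle of length $2\ell$ from $a$ to $b=a$ whose arcs point alternately forward and backward.

**Proposition 1.** *Let $U$ be $\delta$-sparse, where $\lambda^{-42}\le\delta\le\lambda^{-28}$. Consider requests of a single type, with distinct initial ends in $U$ and distinct final ends in $U$. They can be met at total cost at most $28\,w\cdot X$, so that all interior vertices are distinct and lie outside $U$, and so that $U$ together with these vertices is $\lambda^{14}\delta$-sparse.*

**Proof.** For a request of length $q$, let $Y_t$ be $X$ or $X^T$ according to the direction of step $t$, and put $P_{s,t}=Y_{s+1}\cdots Y_t$. Draw a walk $a=v_0,\dots,v_q=b$ with probability $\prod_tY_t(v_{t-1},v_t)/P_{0,q}(a,b)$. By (8), for $1\le t\le q/2$,
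$$\Pr[v_t=v]\le3P_{0,t}(a,v),\qquad\Pr[v_{t-1}=v,\ v_t=v']\le3P_{0,t-1}(a,v)Y_t(v,v').\tag{10}$$
For $t>q/2$, the symmetric bounds hold with the walk read from $b$.

The product of the first $t$ factors does not depend on the request, nor does the product of the last $t$. Sum these bounds over all steps and requests, using that the ends are distinct and lie in $U$. Each vertex then occurs as an interior vertex at most $6\ell\delta$ times in expectation. Each arc $e$ is used at most $6(1+\ell\delta)X_e\le7X_e$ times in expectation.

For $0<s<t<q$,
$$\Pr[v_s=v_t]=\frac{\sum_vP_{0,s}(a,v)P_{s,t}(v,v)P_{t,q}(v,b)}{P_{0,q}(a,b)}\le3\rho.$$
Indeed, (8) applies to one of the three products. Of the other two, we sum an outer one over $v$ and bound the remaining one by $\rho$.

Now treat the requests in turn, letting $U'$ consist of $U$ and the interior vertices chosen so far. Halt if $U'$ ceases to be $\lambda^{14}\delta$-sparse. Otherwise, draw the next walk conditioned on its interior vertices being distinct and outside $U'$. The excluded event has probability at most $6\ell\lambda^{14}\delta+6\ell^2\rho<1/2$, so conditioning at most doubles each probability.

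For fixed $v$, the increments of $X(v,U')$ lie in $[0,2\ell\rho]$, and their conditional means are bounded by constants summing to at most $12\ell\delta$. The same holds for $X(U',v)$. By (9), $U'$ ever violates sparsity with probability at most $2ne^{-\delta/(2\ell\rho)}=o(1)$. The expected cost is at most $14\,w\cdot X$, and Markov's inequality gives the result. □

Next, put $r=\lfloor\lambda^{-43}m\rfloor$, $p=r/m$, $\eta=\lambda^{-11}$, and $Y=X-\Theta_m$. A *sample* is a uniformly random $r$-subset of a set $W\subseteq V$ whose complement is $\lambda^{-13}$-sparse. An $r$-set $I$ is *regular* if
$$X(v,I),\,X(I,v)\in[(1-\eta)p,(1+\eta)p]\qquad\forall v\in V,\tag{11}$$
and the submatrices $Y_{I,V}$ and $Y_{V,I}$ have squared norm at most $(1+\eta)p(1-\kappa)^2$.

**Proposition 2.** (a) *A sample is regular with probability $1-O(n^{-3})$.*

(b) *Let $I$ be a fixed regular set and $I'$ a sample. With probability $1-O(n^{-3})$, there is a perfect matching from $I$ to $I'$ of cost at most $(2/p)\sum_{e\in I\times I'}w_eX_e$. The corresponding statement holds from $I'$ to $I$.*

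**Proof.** For a sample, each sum in (11) has terms at most $\rho$ and mean within $2\lambda^{-13}p$ of $p$. Chernoff bounds remain valid for sampling without replacement (Hoeffding 1963), and $\eta^2p/\rho\ge\lambda^5/2$. Hence (11) holds with the stated probability.

We also use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\|\mathbb EM\|\le\mu$. Then $\Pr[\|M\|\ge(1+t)\mu]\le d\,e^{-t^2\mu/(3L)}$ for $0\le t\le1$.

Let $D$ be a fixed matrix with at most $n$ rows and with columns indexed by $V$. Suppose that $\|D\|^2\le\nu$ and that each column has squared norm at most $4\nu\rho$. Select each element of $W$ independently with probability $(1+\eta/3)p$. Except with probability $e^{-\Omega(\eta^2r)}$, at least $r$ elements are selected, and the sample can be drawn from among them. Apply the matrix bound, with $t=\eta/3$, to the outer products of the selected columns. With probability $1-O(n^{-3})$, the sampled columns of $D$ form a matrix of squared norm at most $(1+\eta)p\nu$.

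The rows and columns of $Y$ have squared norm at most $\rho$. Taking $D=Y$ and $D=Y^T$, with $\nu=(1-\kappa)^2$, proves (a).

For (b), take $D=Y_{I,V}$ and $\nu=(1+\eta)p(1-\kappa)^2$. The columns of $D$ have squared norm at most $\rho(1+\eta)p+r/m^2\le3p\rho\le4\nu\rho$. Thus, with the required probability, $Z=X_{I,I'}/p$ has all row and column sums in $[1-\eta,1+\eta]$, and
$$\|Z-\Theta_r\|\le(1+\eta)(1-\kappa)\le1-\kappa/2.$$

It suffices to find a doubly stochastic matrix bounded entrywise by $2Z$, since this is a convex combination of perfect matchings. By the max-flow min-cut theorem, we need $2Z(A,A')\ge a+a'-r$ for all $A\subseteq I$ and $A'\subseteq I'$ of sizes $a$ and $a'$. We may assume $a+a'>r$ and, by symmetry, $a\le a'$. The row and column sums give
$$Z(A,A')\ge(1-\eta)a-(1+\eta)(r-a')\ge a+a'-r-2\eta a.$$
Centering the indicator vectors of $A$ and $A'$ changes the bilinear form of $Z-\Theta_r$ by at most $3\eta a$. The product of the norms of the centered vectors is $\sqrt{aa'(r-a)(r-a')}/r\le aa'/r$. Since $a'>r/2$,
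$$Z(A,A')\ge\frac\kappa2\cdot\frac{aa'}r-3\eta a\ge2\eta a.$$
Adding the two estimates gives the required inequality. The reverse direction follows by transposition. □

**Proposition 3.** *If $U$ is $\lambda^{-43}$-sparse, there is a Hamiltonian circuit on $V\setminus U$ of cost at most $64\,w\cdot X$.*

**Proof.** Choose disjoint $r$-sets $R^-,R^+,R^0\subseteq V\setminus U$ uniformly at random. They are regular with probability $1-o(1)$, and we abandon the construction otherwise. Their union with $U$ is then $\lambda^{-42}$-sparse. Release one vertex of $R^0$, and use Proposition 1 to place an alternating cycle through each of the other $r-1$.

Each cycle is made into a *switch*. Label it so that its arcs are $(a_i,b_i)$ and $(a_i,b_{i+1})$, with indices modulo $\ell$, and request a path from $b_i$ to $a_{i+1}$ for $2\le i\le\ell-1$. Together with these paths:

- the arcs $(a_i,b_i)$ form two paths, from $a_1$ to $b_1$ and from $a_2$ to $b_\ell$ (state 0);
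- since $\ell$ is even, the arcs $(a_i,b_{i+1})$ form two paths, from $a_1$ to $b_\ell$ and from $a_2$ to $b_1$ (state 1).

Both states cover the same vertices.

Next, form $r$ *wires*. Wire $s$ starts at the $s$th vertex of $R^-$. It traverses the state-0 path from $a_2$ to $b_\ell$ of switch $s-1$ (if $s>1$), then the arc $(a_1,b_1)$ of switch $s$ (if $s<r$), and ends at the $s$th vertex of $R^+$. Request paths joining these consecutive pieces.

There are at least $r$ path requests, so we can prescribe their lengths to make the number of unused vertices of $V\setminus U$ divisible by $r$. Meet them by Proposition 1 with $\delta=\lambda^{-28}$. The set $W$ of unused vertices has a $\lambda^{-14}$-sparse complement, and the cost so far is at most $56\,w\cdot X$.

Partition $W$ uniformly at random into $r$-sets $V_1,\dots,V_t$, and put $V_0=R^+$ and $V_{t+1}=R^-$. Each of $V_1,\dots,V_t$ is a sample, and remains one after conditioning on a regular preceding layer. By Proposition 2, with probability $1-o(1)$ there are perfect matchings from each $V_s$ to $V_{s+1}$, of total cost at most
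$$\frac2p\sum_{s=0}^t\ \sum_{e\in V_s\times V_{s+1}}w_eX_e.$$
A fixed arc lies in $V_s\times V_{s+1}$ with probability at most $2p^2$, and $t+1\le1/p$. The displayed quantity, taken as zero upon abandonment, therefore has expectation at most $4\,w\cdot X$. Fix a successful outcome in which it is at most $8\,w\cdot X$.

The wires and matchings form a cycle cover of $V\setminus U$ in which every circuit contains a wire. Examine the switches in turn. If the two paths of a switch lie on different circuits, change it to state 1, which merges those circuits. The partition of the vertices into circuits only coarsens, so at the end the vertices of wires $s$ and $s+1$ lie on one circuit for every $s$. This circuit is Hamiltonian. □

## 2. ROUNDING A FRACTIONAL ASSIGNMENT TO A TOUR

We now remove the factor 64 and allow several expanding pieces. Set
$$\varepsilon=\lambda^{-114},\qquad\gamma=\lambda^{-9}.$$

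Give each city an *exit port* and an *entry port*. Arc $(i,j)$ joins the exit port of $i$ to the entry port of $j$. At a node of a tree, a port is *free* if no arc fixed at one covers it. An arc is *free* if it is not fixed and both of its ports are free. We maintain a partition of the free ports into nonempty *blocks* such that every free arc lies within a block.

Let $x\in X_{\rm ASSN}$ satisfy the node's fixings. It induces a doubly stochastic matrix $x_B$ between the exit and entry ports of each block $B$. Call $x$ *diffuse* if
$$x_e\le\varepsilon\quad\text{for every free arc }e,\tag{12}$$
and if, for every block $B$ and every unit vector $f\in\mathbb R^B$ with sum zero,
$$\sum_{e=vv'\text{ free in }B}x_e(f_v-f_{v'})^2\ge\gamma.\tag{13}$$
By (12), every block then has at least $2/\varepsilon$ ports. Taking $f=(\alpha,\beta)/\sqrt2$ in (13), with $\alpha$ and $\beta$ unit vectors of sum zero on the two sides, gives $\alpha^Tx_B\beta\le1-\gamma$. Hence $\|x_B-\Theta_{|B|/2}\|\le1-\gamma$.

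If the arcs fixed at one contain no circuit, they partition $N$ into directed paths, possibly single cities, called *fragments*. Let $H$ be the undirected multigraph whose vertices are the blocks, and in which each fragment is an edge joining the blocks of its two free ports.

Small cuts in $H$ can make an arc unusable in any tour, however small its value in $x$. To handle this, some cities will be *marked*. A fragment is marked if it contains a marked city, and $H^\circ$ denotes $H$ with the marked fragments deleted.

**Proposition 4.** *Suppose that the arcs fixed at one contain no circuit, and that*

(i) *$H$ is connected;*

(ii) *no free arc joins a fragment to itself or joins two marked fragments;*

(iii) *no component of $H^\circ$ has an edge cut with at most five edges.*

*Then for every diffuse $x$, there is a tour of cost at most $c\cdot x$.*

**Proof.** We retain all arcs fixed at one, and restrict all vectors to the free arcs in the support of $x$.

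*Reduced costs.* Let $K=\lambda^{44}$. Let $\hat x$ minimize cost subject to $0\le\hat x\le Kx$ and to having total value one at every free port. Subtract the optimal dual values of the port equations from $c$ to obtain $\bar c$. This changes the cost of every fractional perfect matching on the free ports by the same constant. By complementary slackness, $\hat x_e=0$ if $\bar c_e>0$, and $\hat x_e=Kx_e$ on $E^-=\{e:\bar c_e<0\}$. In particular, the arcs of $E^-$ at any port have total $x$-value at most $1/K$.

Put $w=\max(\bar c,0)$ and $X=(63\hat x+x)/64$. The entries of $X$ are at most $K\varepsilon=\rho$, and $\|X_B-\Theta_{|B|/2}\|\le1-\gamma/64$. Thus each $X_B$ satisfies (7) under any identification of its rows with its columns. Moreover,
$$64\,w\cdot X=w\cdot x.\tag{14}$$

*Collecting the negative costs.* A 6-edge-connected multigraph has three edge-disjoint spanning trees (Nash-Williams 1961, Tutte 1961). By (iii), $H^\circ$ thus has three edge-disjoint forests, each spanning every component. An arc touches only two fragments, so it avoids one of the forests. Hence one forest $\mathcal F$ has the following property: the set $E'$ of arcs in $E^-$ touching no fragment of $\mathcal F$ carries at least a third of $\sum_{E^-}|\bar c_e|x_e$.

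Select each $e\in E'$ independently with probability $6x_e$. Call the selection *light* if, at every free port, the arcs leading to ports covered by selected arcs have total $X$-value at most $\lambda^{-43}$. If it is light, let $Q$ consist of the selected arcs that share no fragment with another selected arc. Otherwise, let $Q=\emptyset$.

Condition on $e$ being selected. Another selected arc touches one of its fragments with probability at most $24/K$. At a given port, $e$ contributes at most $\rho$ to the total above. The other contributions are bounded by independent terms in $[0,\rho]$ with total mean at most $6/K$. By (9) and a union bound, the selection is light with conditional probability $1-o(1)$. Thus $\Pr[e\in Q]\ge3x_e$, and we can fix an outcome with
$$\bar c(Q)\le\sum_{e\in E^-}\bar c_ex_e.\tag{15}$$

Add $Q$ to the arcs fixed at one. By (ii), no circuit is created, and by lightness every block keeps some free ports. The new multigraph $H'$ of fragments is connected. To see this, note that $\mathcal F$ is untouched. By (ii), a marked fragment is either untouched or extended by one unmarked fragment, both of whose ends lie in the same component of $H^\circ$. It therefore still joins the same components of $H^\circ$.

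*Completing the tour.* Pair the remaining exit and entry ports of each block arbitrarily. This gives a provisional permutation of $N$. Now treat the blocks in turn.

Deleting the pairs in block $B$ leaves some circuits and some paths, each path running from an entry port of $B$ to an exit port of $B$. Identify these two ports for each path. Also identify the two ports of each arc of $Q$ in $B$, and let $U$ be the set of vertices obtained in this second way. Since $U$ is $\lambda^{-43}$-sparse for $X_B$, Proposition 3 joins all the paths into one circuit, using arcs of total $w$-cost at most $64\,w\cdot X_B$.

Each step merges the city sets of the circuits that pass through the remaining ports of $B$, and leaves the other circuits alone. Because $H'$ is connected, the final result is a tour. By (14) and (15), its new arcs have reduced cost at most $\sum_{E^-}\bar c_ex_e+w\cdot x=\bar c\cdot x$. □

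## 3. THE BRANCHING STRATEGY AND THE UPPER BOUNDS

We first convert a dual certificate against (13) into one cut that serves all matchings simultaneously. The argument follows the Cheeger-type rounding for reweighted eigenvalues of Olesker-Taylor and Zanetti (2022) and Kwok et al. (2022).

**Proposition 5.** *Let $2\le|B|\le2n$, and let vectors $g_v$, $v\in B$, satisfy $\sum g_v=0$ and $\sum\|g_v\|^2=1$. There is a set $S\subset B$ with $1\le|S|\le|B|/2$ such that every matching $M$ on $B$ has at most*
$$\lambda^{-2}|S|\Big(1+\gamma^{-1}\sum_{vv'\in M}\|g_v-g_{v'}\|^2\Big)$$
*edges between $S$ and $B\setminus S$.*

**Proof.** Let $f_v$ be the inner product of $g_v$ with a common standard Gaussian vector. The sum $\sum f_v^2$ has mean one and second moment at most three. By the Paley-Zygmund inequality, it is at least $1/2$ with probability at least $1/12$. With probability $1-O(1/n)$, all pairs satisfy $(f_v-f_{v'})^2\le6\lambda\|g_v-g_{v'}\|^2$. Fix $f$ with both properties.

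Since $\sum f_v=0$, subtracting a median does not decrease $\sum f_v^2$. The positive or the negative part of the shifted vector, call it $h$, therefore has $\sum h_v^2\ge1/4$. It has at most $|B|/2$ nonzero entries and obeys the same bounds on differences. Order its entries as $h_1\ge h_2\ge\cdots$, extending by zeros.

Put $\theta=\lambda^{-2}$ and $k'=\lfloor(1+\theta)k\rfloor+1$. Some $k\le|B|/2$ satisfies
$$h_k-h_{k'}\ge\frac\theta{10\sqrt{\lambda k}}.$$
Otherwise, iterating $k\mapsto k'$ and using $\sum_{t\ge0}(1+\theta)^{-t/2}\le4/\theta$ would give $h_k\le0.4/\sqrt{\lambda k}$ for all $k$. We would then have $\sum h_k^2\le0.16(1+\lambda)/\lambda<1/4$.

Let $S$ consist of the first $k$ elements. At most $\theta k$ edges of $M$ meet positions $k+1,\dots,k'-1$. Every other edge $vv'$ leaving $S$ has $\|g_v-g_{v'}\|^2\ge1/(600\lambda^6k)$. Since $600\lambda^6\le\lambda^{-2}/\gamma$, the result follows. □

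Call a cycle cover *cheap* if it costs less than $z^*$. We use two kinds of *tests* at a node, each with a *profit* that depends on the cover $\pi$ whose values are being revealed.

- An *arc test* branches on a free arc $e$. Its profit is $\pi_e/\varepsilon-1$.
- A *cut test* specifies a block $B$ and a set $S\subset B$ with $1\le|S|\le|B|/2$, and branches on all free arcs between $S$ and $B\setminus S$. If $\pi$ uses $d$ of them, its profit is $(\lambda/\varepsilon)(2\lambda^{-2}|S|-d)$.

**Proposition 6.** *Suppose that the set $\mathcal C$ of cheap covers satisfying a node's fixings is nonempty, and that $\operatorname{conv}\mathcal C$ contains no diffuse point. There is an ordered list of distinct tests, with at most one cut test per block, such that every $\pi\in\mathcal C$ has positive total profit on some initial segment.*

**Proof.** By compactness, finitely many of the inequalities (12) and (13) are already infeasible on $\operatorname{conv}\mathcal C$. By LP duality, there are nonnegative multipliers such that, for every $\pi\in\mathcal C$,
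$$\sum_e\alpha_e(\pi_e/\varepsilon-1)+\sum_f\beta_f\Big(1-\gamma^{-1}\sum_{e=vv'}\pi_e(f_v-f_{v'})^2\Big)>0,$$
where the inner sum is over the free arcs in the block of $f$.

Consider a block $B$ whose multipliers have sum $\beta_B>0$. Apply Proposition 5 to $g_v=(\sqrt{\beta_f/\beta_B}\,f_v)_f$, obtaining a set $S$. The terms belonging to $B$ sum to at most $\beta_B(2-\lambda^2d/|S|)$, which is a positive multiple of the profit of the cut test for $S$.

We thus have tests with profits $p_1,\dots,p_t$ and constants $a_1\ge\dots\ge a_t>a_{t+1}=0$, independent of $\pi$, such that
$$0<\sum_ja_jp_j(\pi)=\sum_j(a_j-a_{j+1})\big(p_1(\pi)+\dots+p_j(\pi)\big).$$
One of the partial sums must be positive. □

**Branching Strategy.** Begin with one block containing all $2n$ ports and with no marks. Any node whose fixings admit no cheap cover immediately becomes a leaf. At other nodes, perform the first applicable step below and repeat, breaking ties by a fixed rule.

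(S1) If the arcs fixed at one contain a circuit, or if $H$ is disconnected, make the node a leaf.

(S2) If a free arc joins a fragment to itself or joins two marked fragments, branch on it.

(S3) If every block has at least $2/\varepsilon$ ports, and some component of $H^\circ$ has an edge cut with at most five edges, mark one city in each fragment of that cut.

(S4) Perform the tests of Proposition 6 in order until their total profit is positive. Then split $B$ into $S$ and $B\setminus S$ for each cut test performed.

Within (S4), the tests refer to the blocks and free arcs at the start of the step, and the value of an arc already fixed is simply read. After each step, ports that are no longer free and empty blocks are discarded.

**Proof of Theorem 2.** When (S4) is reached, either some block has fewer than $2/\varepsilon$ ports or the hypotheses of Proposition 4 hold. In the first case, no diffuse point exists. In the second, a diffuse point of $\operatorname{conv}\mathcal C$ would give a tour cheaper than $z^*$. Hence Proposition 6 applies.

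At a leaf with no cheap cover, integrality of $X_{\rm ASSN}$ shows that the assignment relaxation is infeasible or has value at least $z^*$. At a leaf created by (S1), a fixed circuit belongs to a cheap cover and so is a proper subtour. Its cities form a closed set. If instead $H$ is disconnected, the cities in the fragments of one component form a closed set.

It remains to count nodes. Follow the path determined by a cheap cover $\pi$.

*Steps (S2) and (S3).* Partition the free ports into *groups* according to the components of $H^\circ$. Over time, groups only lose ports or split. Indeed, each new block lies in an old block, and each new unmarked fragment consists of old unmarked fragments joined within old blocks. Consequently,
$$\sum_{\text{groups }G}\max\{0,\ \varepsilon|G|/2-1\}$$
never increases. It starts below $\varepsilon n$. Step (S3) splits a group into parts with at least $2/\varepsilon$ ports each, and so lowers it by at least one. At most $5\varepsilon n$ cities are therefore marked.

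An arc fixed at one in (S2) either closes a circuit, which ends the path, or reduces the number of marked fragments. There are at most $5\varepsilon n+1$ such arcs.

*Step (S4).* Whenever a port lies in the set $S$ of a cut test, the size of its block is at least halved. By this usual charging argument for recursive cuts, $\sum|S|\le2n\log_2(2n)\le4n\lambda$. Also, no arc receives two arc tests. In particular, the strategy terminates.

Let $a$ be the number of arc tests on the path, of which at most $n$ return one. Let $b$ be the number of arcs of $\pi$ found by cut tests. Every execution of (S4) has positive total profit, so
$$a+\frac\lambda\varepsilon\,b\le\frac n\varepsilon+\frac\lambda\varepsilon\cdot2\lambda^{-2}\cdot4n\lambda=\frac{9n}\varepsilon.$$
Thus $a\le9n/\varepsilon$. Cut tests and (S2) together find at most $9n/\lambda+5\varepsilon n+1\le10n/\lambda$ arcs of $\pi$.

*Encoding the path.* The strategy is deterministic, so the path can be reconstructed from two items:

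- the positions of the ones in the sequence of arc tests, for which there are at most $(9e/\varepsilon)^n$ choices;
- the set of arcs of $\pi$ found by cut tests or by (S2), for which there are at most $(n^2)^{10n/\lambda}=e^{20n}$ choices.

Every internal node lies on such a path, and each path has fewer than $n^2$ internal nodes. The tree therefore has at most $2n^2(9e^{21}\lambda^{114})^n\le\lambda^{115n}$ nodes. □

**Proposition 7.** *The upper bounds in Theorem 1 hold.*

**Proof.** For (a), branch on all arcs in a fixed order, stopping when no cycle cover satisfies the fixings. Each level has at most $n!$ internal nodes, and a completely fixed cover is either a tour or infeasible.

For the other two parts, use Theorem 2. The complement of a closed set is closed, by the assignment equations.

For (c), take a closed set $S$ that does not contain city 1. By (5), $y$ vanishes on arcs entering or leaving $S$. Summing the two equations (4) over $S$ then gives $|S|=0$. Hence ATSP-SD is infeasible at every leaf with a closed set.

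For (b), take a closed set with $|S|\le n/2$ and branch on all arcs inside it, stopping when no cycle cover remains. This adds at most $2n^2\lfloor n/2\rfloor!$ nodes per leaf. Each new leaf that admits a cycle cover has a proper subtour fixed at one, and we show that ATSP-DL is then infeasible.

By (2), $x_{ij}=1$ implies $u_j=u_i+1$ for $i,j\ge2$, so the subtour must contain city 1. If it has two cities, (3) gives $n-2\le u_j\le2$. Otherwise, (3) gives its first city rank 1 and its last city rank $n-1$, which requires $n$ cities. Finally, $2n^2\lambda^{115n}\lfloor n/2\rfloor!=(n!)^{1/2+o(1)}$. □

## 4. LOWER BOUNDS FOR ATSP-MTZ, ATSP-DL, AND ATSP-SD

In each instance below, the costs are symmetric with values in $\{1,2\}$, and $z^*\ge n+1$. No leaf of a solving tree can therefore have an LP solution of cost $n$, even if bounds are rounded up to integers.

**Proposition 8.** $T_{\rm MTZ}(n)\ge(n-3)!$.

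**Proof.** Give cost 2 to arcs between $\{1,2\}$ and $\{3,\dots,n\}$, and cost 1 to all others. Each Hamiltonian circuit $\sigma$ on $\{3,\dots,n\}$, together with the circuit on $\{1,2\}$, forms a cover of cost $n$. Suppose that two of these covers, given by $\sigma\ne\sigma'$, reach the same leaf. Let $x$ be their average.

Give arc $(i,j)$, for $i,j\ge2$, the weight $1-(n-1)(1-x_{ij})\le1$. A circuit $C$ on $\{2,\dots,n\}$ has weight
$$|C|-\tfrac{n-1}2\big(|C\setminus\sigma|+|C\setminus\sigma'|\big)\le0,$$
because the sum in parentheses is at least two. Let $u_j$ be one plus the largest weight of a path, possibly empty, that ends at $j$. Then $(x,u)$ satisfies (1), a contradiction. The $(n-3)!$ covers thus reach distinct leaves. □

**Proposition 9.** $T_{\rm DL}(n)\ge(n!)^{1/2-o(1)}$.

**Proof.** Partition $N$ into $N_1\ni1$ and $N_2$, where $|N_2|=m=\lfloor(n-1)/2\rfloor$. Give cost 1 to arcs within a part and cost 2 to all others. Consider the covers $(\tau,\sigma)$ formed by Hamiltonian circuits on $N_1$ and $N_2$. Those reaching a given leaf form a product set $\mathcal T\times\mathcal S$. Put $r=\lceil\sqrt n\,\rceil+1$.

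Suppose that $|\mathcal S|\ge3$, and that some $\tau,\tau'\in\mathcal T$ each have at least $r+2$ undirected edges absent from the other. Choose $\sigma,\sigma'\in\mathcal S$ with different undirected edge sets. Let $x$ and $x'$ be the covers $(\tau,\sigma)$ and $(\tau',\sigma')$. We define labels $u$ for $x$, and symmetrically labels $u'$ for $x'$, so that the average of $(x,u)$ and $(x',u')$ is feasible.

On $N_2$, choose an arc $(i,j)$ of $\sigma$ whose ends are nonadjacent in $\sigma'$. Assign the labels $2,\dots,m+1$ along $\sigma$, starting at $j$. The only violation of (2) within $N_2$ is $s_{ij}(x,u)=-m$. It is offset by $s_{ij}(x',u')\ge n-1-m\ge m$.

On $N_1$, let $k_i$ be the position of city $i$ after city 1 in $\tau'$. At least $r$ arcs $(i,j)$ of $\tau$ avoid city 1 and have ends that are nonadjacent in $\tau'$. Their values $k_i-1$ are distinct nonnegative integers, and so sum to at least $r(r-1)/2\ge m$. Choose $0\le g_{ij}\le k_i-1$ on these arcs with total $m$, and put $g=0$ on the others.

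Give the successor of city 1 the label 1, and increase the label by $1+g_{ij}$ along each subsequent arc of $\tau$ that avoids city 1. The last label is $n-1$. The only violations of (2) within $N_1$ are $s_{ji}(x,u)=-g_{ij}$, and each is offset by
$$s_{ji}(x',u')=u_i'-u_j'+n-2\ge u_i'-1\ge k_i-1.$$

Both labelings satisfy (3), as well as (2) for cities in different parts. Their average is thus feasible at cost $n$, a contradiction.

Consequently, each leaf has $|\mathcal S|\le2$ or $|\mathcal T|\le n^{O(r)}$. It receives at most a fraction $n^{O(\sqrt n)}/(m-1)!$ of the covers, which proves the bound. □

The last proof uses a randomized adversary, in the manner of the pigeonhole lower bound of Beyersdorff et al. (2010).

**Proposition 10.** $T_{\rm SD}(n)\ge(\ln n)^{(1-o(1))n}$.

**Proof.** Let $m$ be the largest integer with $m!\le\sqrt n$, and put
$$k=\Big\lfloor\frac{n-1}{m+1}\Big\rfloor,\qquad q=\frac1{(m-1)!},\qquad b=\Big\lceil\frac2q\ln\frac1q\Big\rceil=o(k).$$
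Partition $N$ into hubs $p_1,\dots,p_k$, clusters $A_1,\dots,A_k$ of size $m$, and a remainder $A_0\ni1$. Arcs between different sets $A_0,\dots,A_k$ cost 2, and all others cost 1. Deleting the hubs from a tour leaves at most $k$ paths, so $z^*\ge n+1$.

*The adversary.* Give $A_0$ a fixed *route* from $p_k$ through city 1 and the rest of $A_0$ to $p_1$. For $1\le t<k$, call $(p_t,p_{t+1})$ *slot $t$*. Give each cluster $A$ an independent, uniformly random Hamiltonian circuit $\sigma_A$.

To *settle* $A$ in slot $t$ is to choose an unfixed arc $(i,j)\in\sigma_A$ and to give $A$ the route
$$\big(\sigma_A\setminus\{(i,j)\}\big)\cup\{(p_t,j),(i,p_{t+1})\}.$$
Clusters and slots not yet used in a settlement are *open*. Some cluster-slot pairs will be *rejected*. A *default* settlement of a cluster or slot uses its lowest-numbered open partner for which the pair is not rejected.

Descend a solving tree, choosing the value of each branching arc as follows.

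(A1) If the arc lies inside an open cluster $A$, follow $\sigma_A$. If $m-2$ arcs inside $A$ are now fixed at one, settle $A$ by default.

(A2) Suppose that the arc is $(p_t,j)$ or $(i,p_{t+1})$, that its port in a cluster $A$ is free, that $A$ and $t$ are open, and that $(A,t)$ is not rejected. Toss an independent coin. With probability $q$, settle $A$ in slot $t$ by the route through this arc, and choose one. Otherwise, choose zero and reject $(A,t)$. Then settle by default each of $A$ and $t$ that has now accumulated $b$ rejections.

(A3) In all other cases, choose one exactly when the arc belongs to a route.

Stop as soon as at most $2b$ slots are open. Between steps, every open cluster or slot has fewer than $b$ rejections, so default settlements are always possible.

Suppose that $A$ and $t$ are open, $(A,t)$ is not rejected, and $(i,j)\in\sigma_A$ is unfixed. Then neither $(p_t,j)$ nor $(i,p_{t+1})$ has been branched on, since (A2) would have applied. Hence all routes agree with the fixings.

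*No leaf is met before stopping.* There is always one more open cluster than open slots. Choose an open slot $t$ and two open clusters $A,A'$ not rejected with it. The remaining open clusters and slots are equal in number, at least $2b$ on each side, and each has fewer than $b$ rejections. By Hall's theorem they have a perfect matching of unrejected pairs. For the purpose of constructing an LP solution, settle them accordingly, and set $x=1$ on all routes.

In each of $A$ and $A'$, write the chosen circuit as $v_1,\dots,v_m$ with $(v_m,v_1)$ unfixed. Set $x=1$ on $(v_i,v_{i+1})$ for $i<m$, and set $x=1/2$ on
$$(p_t,v_1),\qquad(v_m,v_1),\qquad(v_m,p_{t+1}).\tag{16}$$
With all other values zero, $x\in X_{\rm ASSN}$ satisfies the fixings and has cost $n$.

Assign consecutive ranks along the routes from city 1 to $p_t$, and put $a=u_{p_t}$. In both $A$ and $A'$, let $u_{v_i}=a+i$. Let $u_{p_{t+1}}=a+2m+1$, and continue consecutively, ending with $u_{p_k}=n-1$. Set $y_{ij}=u_i$ on arcs of value one that avoid city 1. On the three arcs (16), set $y$ equal to $a/2$, $a/2$, and $a/2+m$, respectively. Set $y=0$ elsewhere. Constraints (3)–(5) follow by substitution, using $a\ge1$ and $a+2m\le n-2$.

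For (6), note that $x_{ij}x_{ji}=0$ for every pair. If $x_{ji}=0$, then (4) and (5) give
$$1\le u_j-y_{ij}\le1+(n-2)(1-x_{ij}).$$
If $x_{ij}=0$, they give
$$1-x_{ji}\le u_j-y_{ji}\le(n-1)(1-x_{ji}).$$
In either case this is (6). The node therefore has an LP solution of cost $n$, and is not a leaf.

*Counting the stopping nodes.* The path to a stopping node determines inductively which rule applied at each step, the coin outcomes, the rejections, and which clusters and slots were settled. Suppose that there were $h_1$ settlements under (A1), $h_2$ successful tosses, and $h_3$ default settlements under (A2).

Each settlement under (A1) determines $\sigma_A$, since $m-2$ arcs of a Hamiltonian circuit determine it. Each rejection involves one cluster and one slot, so there were at least $bh_3/2$ unsuccessful tosses. By independence, the node is reached with probability at most
$$q^{h_1+h_2}(1-q)^{bh_3/2}\le q^{h_1+h_2+h_3}\le q^{k-1-2b}.$$
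The descent always stops, so the tree has at least
$$\big((m-1)!\big)^{k-1-2b}=e^{(1-o(1))n\ln m}$$
nodes. Finally, $\ln m=(1-o(1))\ln\ln n$. □

Propositions 7–10 together prove Theorem 1.

## 5. CONCLUSIONS

Under optimal branching on arc variables, each tightening of the MTZ formulation considered here changes the worst-case order of growth. The lifting of Desrochers and Laporte takes roughly a square root of the factorial. The reformulation of Sherali and Driscoll reduces the logarithm of the tree size from $\Theta(n\ln n)$ to $\Theta(n\ln\ln n)$. The property responsible for this second gain is that the relaxation excludes disconnected support. Even so, ATSP-SD requires more than $C^n$ nodes for every constant $C$, and so does not match dynamic programming.

Three questions remain open. First, the exponent 115 has not been optimized and makes the upper bound purely asymptotic, while the lower bound allows an exponent of $1+o(1)$. Second, we have not bounded the time needed to find the tests of Proposition 6, which also depend on $z^*$. Third, for the DFJ formulation we have proved only the upper bound, and it would be of interest to decide whether trees of size $2^{O(n)}$ always exist.
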